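\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\Hh}{\mathcal H}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\Cc}{\mathcal C}
\newcommand{\W}{\mathcal W}

\title{Exact and optimally private average consensus with any number of stubborn or late agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramos, Silvestre, Teixeira and Pequito showed how the non-faulty agents of an undirected network can converge to the average of their generic initial states when at most $f$ of the $n$ agents are faulty and send convergent signals. Their method takes $\mathcal O(fn^{2f})$ operations per agent and round.
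We give a protocol for any number of faulty agents, all real initial states, and directed networks, in which each agent broadcasts one scalar per round and does work proportional to its in-degree.
We assume a fixed synchronous network, knowledge of $n$ and of the in-neighbors' indices, and strong connectivity of the non-faulty agents. The faulty signals must converge or, more generally, be \emph{late}: eventually determined, up to a small error, by information that is $2$ rounds old in undirected networks and $n$ rounds old in directed ones. Neither delay can be reduced in general.
Almost surely, the estimates are exact from a finite round on. For bounded states and faulty signals fixed in advance, this takes $\mathcal O(n)$ expected rounds in undirected networks. In directed networks it may take exponentially many, which we prove unavoidable with messages of polynomially many bits.
A coalition, even one that misbehaves forever, learns nothing beyond the sums of the initial states over certain explicit blocks of agents. If it has a non-faulty member, no accurate protocol can hide these sums from it.
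\end{abstract}

\section{Introduction}\label{sec:intro}

Sensor fusion, load balancing and distributed optimization all rely on agents computing an average by talking to their neighbors. The values being averaged may be confidential, and some agents may be broken or hostile. One would like to handle both difficulties and still obtain the exact average of the non-faulty agents.

Regarding \textbf{privacy}, an agent can add noise to its state and withdraw it later~\cite{manitara}. Uniform pads exchanged along the edges and added modulo a constant give perfect privacy~\cite{gupta}. Gade, Liu and Vaidya~\cite{gade} obtain this in finite time on directed networks. They assume states in a known interval, a separate message to each out-neighbor, and agents that all follow the protocol. The study of privacy when transmissions are overheard goes back to Franklin and Yung~\cite{franklin}. Unbounded states are a further obstacle, since no terminating protocol adds arbitrary integers with perfect privacy~\cite{chor}.

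Regarding \textbf{resilience}, discarding extreme values yields agreement in robust networks, but not on the average~\cite{leblanc}. Linear iterations withstand $f$ arbitrary attackers at connectivity $2f+1$~\cite{sundaram,pasqualetti}. Other methods detect and remove attackers, using two-hop information under additional graph conditions~\cite{yuan} or local invariants~\cite{shadow}. Methods for arbitrary attackers cover faults that we do not, but they cannot exclude an attacker that imitates a non-faulty agent. When external trust observations are available, connectivity of the non-faulty agents suffices for their exact average~\cite{trust,dayi}.

The closest work is that of Ramos et al.~\cite{ramos}, who treat privacy and resilience together without such observations. Their faulty agents are asymptotically stubborn, that is, they send convergent signals. One consensus iteration is run for every set of at most $f$ suspects, and their Theorem~1 states that the right iteration is eventually selected.

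The \textbf{main contribution} of this paper is the following strengthening of that theorem.

\begin{center}\small
\begin{tabular}{lll}
\hline
 & Ramos et al.~\cite{ramos} & This paper\\
\hline
Number of faulty agents & at most a known $f$ & any, unknown\\
Faulty signals & convergent & convergent or late\\
Network & undirected, or doubly stochastic & directed, no weights\\
Initial states & generic & all\\
Exact average & in the limit & from a finite round on\\
Scalars sent per round & $\sum_{i\le f}\binom ni$ & $1$\\
Operations per round & $\mathcal O(\max\{\text{degree},fn^{2f}\})$ & $\mathcal O(\text{in-degree})$\\
Observer & one curious agent & any active coalition\\
Privacy notion & state not uniquely recoverable & only block sums leak\\
\hline
\end{tabular}
\end{center}

Both columns assume that the non-faulty agents are strongly connected and that $n$ and the indices are known. We also prove converses for the connectivity, the delay, the information leaked, and the running time.

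Several ingredients are borrowed. The modular pads are those of~\cite{gupta,gade}, and summing one value at a time to save memory follows~\cite{oliva}. Random challenges are a standard defense against replay, used in control as watermarks~\cite{mo}. Adversaries with outdated information were studied for blocking attacks in~\cite{robinson}, from which we take the word ``late''. The privacy converse adapts the cut-and-paste lemma of~\cite{baryossef}. What makes the ingredients compatible is that our tests never reject a non-faulty link, and that no masked state is released before all pads between non-faulty agents are in place.

\section{Problem statement}\label{sec:problem}

Let $\mathcal G=(\V,\mathcal E)$ be a fixed directed graph on $\V=[n]=\{1,\dots,n\}$, with $n\ge2$. An edge $(v,u)$ means that $u$ hears $v$, and $\N_u$ is the set of in-neighbors of $u$. The unknown set of faulty agents is $\F\subsetneq\V$, and $\Hh=\V\setminus\F$. A \emph{faulty edge} goes from $\F$ to $\Hh$.

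Each $v\in\Hh$ has an initial state $x_v^{(0)}\in\mathbb R$. In round $k=1,2,\dots$ it broadcasts one real number to all its out-neighbors. A \emph{protocol} specifies this number as a measurable function of the agent's initial state, its private random draws so far, and the signals it received in earlier rounds. Draws are independent real random variables. After round $k$, the agent holds an estimate $x_v^{(k)}$, which it does not transmit. The goal is that, almost surely,
\begin{equation}\label{eq:goal}
\lim_{k\to\infty}x_v^{(k)}=\bar x:=\frac1{|\Hh|}\sum_{u\in\Hh}x_u^{(0)}\qquad\text{for all }v\in\Hh .
\end{equation}

\begin{assumption}\label{ass:know}
Each agent knows $n$, its own index, and the index of the sender of each signal it receives.
\end{assumption}

Our protocol has an \emph{undirected mode}, for networks known to be undirected, and a \emph{directed mode} for all others. In the latter, an agent does not know who hears it.

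\begin{assumption}\label{ass:conn}
The subgraph $\mathcal G[\Hh]$ induced by the non-faulty agents is strongly connected.
\end{assumption}

We now describe the faulty agents. They may collude, and their own randomness is independent of the other agents' draws. Let $\mathcal I_k$ be the $\sigma$-field generated by this randomness and by all draws made in rounds up to $k$. The signal $z_{vu}^{(k)}$ on a faulty edge $(v,u)$ is any $\mathcal I_k$-measurable real number, and it may differ between out-neighbors. Thus $\mathcal I_k$ determines the entire execution up to round $k$.

We call the faulty agents \emph{$d$-late} if there are $\mathcal I_{k-d}$-measurable variables $w_{vu}^{(k)}$ and an almost surely finite round $\tau\ge1$ such that, on every faulty edge,
\begin{equation}\label{eq:late}
\bigl|z_{vu}^{(k)}-w_{vu}^{(k)}\bigr|<\tfrac12\qquad\text{for all }k\ge\tau .
\end{equation}
Nothing is required before $\tau$, and the non-faulty agents know neither $\tau$ nor $w$.

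\begin{assumption}\label{ass:late}
The faulty agents are $d$-late, with $d=2$ in the undirected mode and $d=n$ in the directed mode.
\end{assumption}

\begin{remark}\label{rem:faults}
Convergent signals satisfy~\eqref{eq:late} with $w_{vu}^{(k)}=z_{vu}^{(k-d)}$ for $k>d$. Hence the faults of~\cite[Assumption~4]{ramos} are covered, even if they are chosen adaptively. Signals fixed in advance, as in~\cite[Algorithm~4]{ramos}, satisfy~\eqref{eq:late} with $w=z$ and $\tau=1$, whether or not they converge. So does any feedback or replay attack with delay at least $d$.
\end{remark}

For privacy, consider a \emph{coalition} $\Cc\subseteq\V$, which may contain faulty and non-faulty agents. Its \emph{view} consists of the initial states and draws of its non-faulty members, the randomness of the faulty agents, and all signals that its members ever receive. An \emph{attack by $\Cc$} chooses every faulty signal as a measurable function of the view so far. A faulty agent whose observations are used therefore counts as a member. An attack need not satisfy Assumption~\ref{ass:late}. For a given attack, $P_x$ denotes the law of the view when the initial vector is $x\in\mathbb R^{\Hh}$.

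Let $\W=\Hh\setminus\Cc$. An agent of $\W$ is \emph{overheard} if it has an out-neighbor in $\Cc$. An edge $(v,u)$ with $v,u\in\W$ is \emph{hidden} if $v$ is not overheard. The \emph{blocks} of $\Cc$ are the connected components of the graph on $\W$ formed by the hidden edges, ignoring directions. We write $x\sim x'$ if $x$ and $x'$ agree on $\Hh\cap\Cc$ and have the same sum over every block.

\section{Exact and optimally private average consensus}\label{sec:main}

The protocol runs in epochs $e=1,2,\dots$ of a fixed length. In each epoch, Algorithm~\ref{alg:screen} tests the links, Algorithm~\ref{alg:mask} masks the initial states afresh, and Algorithm~\ref{alg:sum} adds the masked states. Theorem~\ref{th:sound} proves accuracy, Theorems~\ref{th:private} and~\ref{th:converse} settle privacy, and Proposition~\ref{prop:complex} gives the cost. Section~\ref{sub:limits} contains the remaining lower bounds.

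Every step below occupies a number of rounds that depends only on $n$. An agent with nothing to send broadcasts $0$.

\subsection{Design to achieve resilience}

Each agent $u$ keeps a set $\T_u$ of \emph{trusted} in-neighbors. It starts as $\N_u$ and can only shrink. To remain trusted, an in-neighbor must return a random challenge of $u$ sooner than a late agent could.

In a directed network, the challenge has to travel around a cycle, and faulty agents may replace it on the way. We therefore try every possible set of relays before rejecting a link. Let $\mathcal S_e\subseteq\V$ be the set whose indicator vector is the binary expansion of $e\bmod 2^n$. Put $R=1$ in the undirected mode, $R=2^n$ in the directed mode, and $Q=2n^2R$. A \emph{sweep} is a run of epochs $jR+1,\dots,(j+1)R$.

\begin{algorithm}[!ht]
\caption{\textsc{Screen}, in epoch $e$}\label{alg:screen}
\begin{enumerate}
\item Every agent broadcasts $0$ and then $1$. Each $u$ removes from $\T_u$ the agents that sent anything else.
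\item \emph{Undirected mode.} For $u=1,\dots,n$, use two rounds. In the first, $u$ draws $c$ uniformly from $[Q]$ and broadcasts it. In the second, each neighbor repeats what it heard from $u$, and $u$ removes from $\T_u$ those that do not send $c$.
\item \emph{Directed mode.} For $u=1,\dots,n$, use $n$ rounds. In the first, $u$ draws $c$ uniformly from $[Q]$, and it broadcasts $c$ in all $n$ rounds. Every other agent waits until an in-neighbor in $\mathcal S_e$ sends an element of $[Q]$, breaking ties by index, and broadcasts that element in the remaining rounds. Agent $u$ \emph{marks} the in-neighbors that send $c$ in the last round.

If $e$ ends a sweep, each $u$ then removes the unmarked agents from $\T_u$ and erases all marks.
\end{enumerate}
\end{algorithm}

We say that the network is \emph{clean} when $\T_u=\N_u\cap\Hh$ for all $u\in\Hh$.

\subsection{Design to achieve privacy}

We use a subroutine \textsc{Relay}$(u;s_1,\dots,s_\ell)$, which lasts $n+\ell$ rounds. The source $u$ broadcasts $1,s_1,\dots,s_\ell$ in the first $\ell+1$ rounds. Every other agent $v$ waits until a member of $\T_v$ sends $1$, and takes the least such member as its \emph{parent}. It repeats this $1$ and the parent's next $\ell$ signals, each one round later, as far as time permits. If all $\ell$ signals arrive, we say that $v$ \emph{obtains} them. The source obtains its own list.

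In epoch $e$, the states are divided by $M_e=n2^e$ and masked modulo $1$. Since $M_e$ grows, no bound on the states has to be known. A pad on an edge is subtracted by the sender and added by the receiver, so the sender must first learn that the edge exists. Faulty agents can corrupt this information. The receiver notices any missing pad, however, and can then stop all agents from releasing their masked states.

\begin{algorithm}[!ht]
\caption{\textsc{Mask}, in epoch $e$ (arithmetic on $y$ is modulo $1$)}\label{alg:mask}
\begin{enumerate}
\item Each $v$ sets $y_v=x_v^{(0)}/M_e$ and turns its alarm off.
\item For $u=1,\dots,n$:
\begin{enumerate}
\item In the undirected mode, $v$ is \emph{called} if $u\in\T_v$. In the directed mode, $u$ relays the $n$ entries of the indicator vector of $\T_u$, and $v\ne u$ is called if it obtains a list whose $v$th entry is $1$.
\item In one round, each called $v$ draws a pad $r_{vu}^e$ uniformly from $[0,1)$, broadcasts it, and subtracts it from $y_v$. All other agents broadcast $-1$.
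\item Agent $u$ adds to $y_u$ the signals sent in that round by the members of $\T_u$. If one of them is outside $[0,1)$, it turns its alarm on.
\end{enumerate}
\item For $n$ rounds, each $v$ broadcasts $1$ if its alarm is on, and turns its alarm on if a member of $\T_v$ sends $1$.
\item Each $v$ whose alarm is on sets $y_v=0$.
\end{enumerate}
\end{algorithm}

\subsection{Design to achieve average consensus}

It remains to add the masked states and to count the agents. Let $\langle s\rangle$ be the representative of $s$ modulo $1$ in $[-\frac12,\frac12)$.

\begin{algorithm}[!ht]
\caption{\textsc{Sum}, in epoch $e$}\label{alg:sum}
\begin{enumerate}
\item \emph{Undirected mode.}
\begin{enumerate}
\item Each $v$ sets $\rho_v=v$. For $n$ rounds, it broadcasts $\rho_v$ and replaces it by the minimum of $\rho_v$ and the signals from $\T_v$. It is a \emph{root} if finally $\rho_v=v$.
\item The roots run \textsc{Relay} with an empty list. Each agent with a parent then broadcasts the parent's index. The \emph{children} of $v$ are the members of $\T_v$ that name $v$.
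\item Each $v$ starts from the pair $(y_v,1)$. It repeats $n$ times: broadcast the pair, in two rounds, and replace it by $(y_v,1)$ plus the children's pairs.
\item The roots relay their pairs. Let $(s_v,m_v)$ be the pair that $v$ obtains, or $(0,0)$ if there is none.
\end{enumerate}
\item \emph{Directed mode.} For $u=1,\dots,n$, run \textsc{Relay}$(u;y_u)$. Each $v$ accumulates the sum $s_v$ and the number $m_v$ of the values it obtains.
\item If $m_v\ge1$, agent $v$ sets its estimate to $M_e\langle s_v\rangle/m_v$.
\end{enumerate}
\end{algorithm}

\subsection{Main algorithm}

Algorithm~\ref{alg:main} combines the three parts. An epoch has $L=\mathcal O(n)$ rounds in the undirected mode and $L=\mathcal O(n^2)$ rounds in the directed mode.

\begin{algorithm}[!ht]
\caption{\textsc{Private\_Resilient\_Average}}\label{alg:main}
\begin{enumerate}
\item Each $v$ sets $\T_v=\N_v$ and takes $x_v^{(0)}$ as its estimate.
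\item For $e=1,2,\dots$, run \textsc{Screen}, \textsc{Mask} and \textsc{Sum}, in this order.
\end{enumerate}
\end{algorithm}

The first lemma shows that the tests remove exactly the faulty edges. Let $e^*$ be the first epoch in which the network is clean after \textsc{Screen}. Let $e(t)$ be the first epoch that starts in round $t$ or later, so that $e(t)L\le t+2L$.

\begin{lemma}\label{lem:screen}
Under Assumptions~\ref{ass:know} and~\ref{ass:conn}, the following hold.
\begin{enumerate}
\item[(a)] Whatever the faulty agents do, $\N_u\cap\Hh\subseteq\T_u$ at all times, for all $u\in\Hh$. In particular, a clean network stays clean.
\item[(b)] Under Assumption~\ref{ass:late}, $e^*<\infty$ almost surely. If $\tau$ is deterministic, then $\mathbb E[e^*]\le e(\tau)+3R$.
\item[(c)] If $|z_{vu}^{(k+1)}-z_{vu}^{(k)}|<1$ on all faulty edges for all $k\ge t$, then $e^*\le e(t)$.
\end{enumerate}
\end{lemma}

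\begin{proof}
(a) Non-faulty agents pass steps 1 and 2 of Algorithm~\ref{alg:screen}. For step 3, every sweep contains an epoch with $\mathcal S_e=\Hh$. During the turn of $u\in\Hh$ in this epoch, the non-faulty agents adopt values only from each other, so they broadcast only $0$ or $c$. An agent at distance $j$ from $u$ in $\mathcal G[\Hh]$ broadcasts $c$ from the $(j+1)$th round on. Since $j\le n-1$, all non-faulty in-neighbors of $u$ are marked.

(b) In one sweep, the signal on each faulty edge $(v,u)$ is compared $R$ times with a challenge of $u$. In both modes, the challenge $c$ compared in round $k$ was drawn in round $k-d+1$. It is thus independent of $\mathcal I_{k-d}$. Call the comparison \emph{lucky} if $|c-w_{vu}^{(k)}|<\frac12$. An open interval of length one contains at most one integer, so this has probability at most $1/Q$ given $\mathcal I_{k-d}$.

Given the execution before a sweep, that sweep therefore has a lucky comparison with probability at most $n^2R/Q=\frac12$. So $j$ given consecutive sweeps all have one with probability at most $2^{-j}$. Almost surely, infinitely many sweeps have none, and one of these starts after $\tau$. In such a sweep, \eqref{eq:late} gives $z_{vu}^{(k)}\ne c$ in every comparison, and all faulty edges are removed.

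If $\tau$ is deterministic, a sweep starts in one of the epochs $e(\tau),\dots,e(\tau)+R-1$. From then on, at most two sweeps are needed in expectation.

(c) In epoch $e(t)$, no faulty edge can carry $0$ followed by $1$.
\end{proof}

The second lemma shows that a clean network computes the right sum modulo $1$.

\begin{lemma}\label{lem:sum}
Under Assumptions~\ref{ass:know} and~\ref{ass:conn}, in every epoch $e\ge e^*$, each $v\in\Hh$ ends with
\[
m_v=|\Hh|\qquad\text{and}\qquad s_v\equiv |\Hh|\,\bar x/M_e \pmod 1 .
\]
\end{lemma}

\begin{proof}
In a clean network, Algorithms~\ref{alg:mask} and~\ref{alg:sum} read no faulty signal. Consider a relay. If its source is faulty, all non-faulty agents broadcast $0$ and obtain nothing. If its source is $u\in\Hh$, induction on $j$ shows that an agent at distance $j\ge1$ from $u$ in $\mathcal G[\Hh]$ first hears $1$ in round $j$, from a parent at distance $j-1$. It hears $s_i$ in round $j+i<n+\ell$. Thus all non-faulty agents obtain the list, and the parents form a spanning tree of $\mathcal G[\Hh]$.

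It follows that, in both modes, $v\in\Hh$ is called in the turn of $u$ exactly when $(v,u)$ is an edge of $\mathcal G[\Hh]$. No alarm is turned on, and each pad is subtracted once and added once. Hence $\sum_{v\in\Hh}y_v\equiv|\Hh|\bar x/M_e$.

In the directed mode, every agent obtains exactly the values $y_u$ with $u\in\Hh$. In the undirected mode, the only root is $\min\Hh$. After $j$ repetitions of step 1(c), the pair of $v$ is the sum of $(y_u,1)$ over $v$ and its descendants at most $j$ levels below. The root therefore relays $(\sum_{u\in\Hh}y_u,|\Hh|)$.
\end{proof}

The size of the states enters the running time through
\[
\lambda=2+\Bigl\lceil\log_2\bigl(1+\max_{v\in\Hh}|x_v^{(0)}|\bigr)\Bigr\rceil,
\]
which the agents need not know.

\begin{theorem}[Soundness]\label{th:sound}
Under Assumptions~\ref{ass:know}--\ref{ass:late}, for any number of faulty agents and all real initial states, Algorithm~\ref{alg:main} has an almost surely finite round $K$ such that
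\[
x_v^{(k)}=\bar x\qquad\text{for all }v\in\Hh\text{ and all }k\ge K .
\]
Moreover:
\begin{enumerate}
\item[(i)] in the undirected mode, $\mathbb E[K]\le\tau+\mathcal O(n\lambda)$ if $\tau$ is deterministic;
\item[(ii)] in the directed mode, $\mathbb E[K]\le\tau+\mathcal O(n^2(2^n+\lambda))$ if $\tau$ is deterministic;
\item[(iii)] if, from round $t$ on, every faulty signal changes by less than $1$ per round, then $K\le t+\mathcal O(n\lambda)$ in the undirected mode and $K\le t+\mathcal O(n^2\lambda)$ in the directed mode.
\end{enumerate}
\end{theorem}

\begin{proof}
For $e\ge\lambda$ we have $|\Hh||\bar x|/M_e<\frac12$. If also $e\ge e^*$, Lemma~\ref{lem:sum} gives $\langle s_v\rangle=|\Hh|\bar x/M_e$ and $m_v=|\Hh|$, so the new estimate is $\bar x$. Estimates change only at the ends of epochs. We may thus take $K=L\max\{e^*,\lambda\}$. The claims follow from Lemma~\ref{lem:screen}(b),(c) and $e(t)L\le t+2L$.
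\end{proof}

Part (iii) applies to all convergent signals. In the setting of~\cite[Algorithm~4]{ramos}, the network is undirected and the signals are fixed in advance. There, part (i) gives $\mathcal O(n\lambda)$ expected rounds, however slowly the signals converge. The order $n$ is optimal for bounded states: on a path, the estimate at one end does not depend on the state at the other end before round $n-1$.

We turn to privacy, for which no restriction on the faulty signals is needed.

\begin{theorem}[Perfect privacy]\label{th:private}
Under Assumptions~\ref{ass:know} and~\ref{ass:conn}, consider Algorithm~\ref{alg:main}, any coalition $\Cc$ and any attack by $\Cc$. If $x\sim x'$, then $P_x=P_{x'}$.
\end{theorem}

\begin{proof}
Sample all challenges and all potential pads $r_{vu}^e$ in advance. Let $\mathcal D$ be the set of hidden edges. Let $\omega$ collect all the randomness, including that of the attack, except the pads on $\mathcal D$. For $v\in\W$, define
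\begin{equation}\label{eq:hat}
\hat y_v^e=\frac{x_v}{M_e}+\sum_{(u,v)\in\mathcal D}r_{uv}^e-\sum_{(v,u)\in\mathcal D}r_{vu}^e\pmod 1 .
\end{equation}

\emph{The law of $\hat y$.} The pad terms in~\eqref{eq:hat} define a continuous homomorphism from $(\mathbb R/\mathbb Z)^{\mathcal D}$ to the group of vectors in $(\mathbb R/\mathbb Z)^{\W}$ with sum zero on each block. It is onto: choose a spanning tree in each block and solve for its pads from the leaves inward. A continuous surjective homomorphism of compact groups maps the uniform law to the uniform law. So $\hat y^e$ is uniform on the set of vectors whose sum over each block $\mathcal B$ is $\sum_{v\in\mathcal B}x_v/M_e$ modulo $1$. The variables $\omega,\hat y^1,\hat y^2,\dots$ are independent. Their joint law is therefore the same for $x$ and $x'$.

\emph{No release without all pads.} Let $(v,u)\in\mathcal D$, and suppose that $v$ is not called in the turn of $u$ in some epoch. Then $v$ broadcasts $-1$. By Lemma~\ref{lem:screen}(a), $v\in\T_u$, so $u$ turns its alarm on. By the same lemma and Assumption~\ref{ass:conn}, the alarm reaches all of $\Hh$ in step 3 of Algorithm~\ref{alg:mask}. Consequently, if some $v\in\W$ has its alarm off in step 4, every pad on $\mathcal D$ was sent in this epoch. Its value $y_v$ is then $\hat y_v^e$, plus the signals it added from non-hidden edges, minus its own pads outside $\mathcal D$.

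\emph{Simulation.} Run a second execution with the same $\omega$, the same attack, and the same states on $\Hh\cap\Cc$. Set the states on $\W$ and the pads on $\mathcal D$ to zero. In step 4 of Algorithm~\ref{alg:mask}, let each $v\in\W$ whose alarm is off add $\hat y_v^e$ to $y_v$.

We claim, by induction on the rounds, that the two executions have the same trusted sets, calls, alarms and signals, except for the broadcasts of pads on $\mathcal D$. Such a pad $r_{vu}^e$ is heard by no member of $\Cc$, so it does not affect the attack. The only non-faulty agent that reads it is $u$, and it passes the range test in both executions. It thus affects only $y_v$ and $y_u$. Likewise, a state on $\W$ affects later signals only through its owner's variable $y$. These variables affect no signal until Algorithm~\ref{alg:mask} ends. At that point they coincide in the two executions, either because they are zero or by the previous paragraph. This proves the claim.

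The view is therefore the same in both executions. In the second, it is a fixed measurable function of $\omega$, of $(\hat y^e)_{e\ge1}$ and of the states on $\Hh\cap\Cc$. Hence $P_x=P_{x'}$.
\end{proof}

The next result shows that every accurate protocol reveals the block sums.

\begin{theorem}[Optimality of the privacy]\label{th:converse}
Fix $\mathcal G$, $\F$, deterministic faulty signals, and a coalition with $\Cc\cap\Hh\ne\emptyset$. Consider any protocol that achieves~\eqref{eq:goal} in this situation for all initial states. If $x\not\sim x'$, then $P_x$ and $P_{x'}$ are mutually singular.
\end{theorem}

\begin{proof}
The view contains the states on $\Hh\cap\Cc$. It also determines the limit estimate of a non-faulty member, and hence the total sum. Vectors that differ in either respect give singular laws. So assume that $x$ and $x'$ agree in both, and take a block $\mathcal B$ with $\delta=\sum_{v\in\mathcal B}(x_v-x_v')\ne0$. Put $\mathcal B'=\W\setminus\mathcal B$. Let $\xi,\xi'$ be obtained from $x,x'$ by exchanging their restrictions to $\mathcal B$. The totals of $\xi$ and $\xi'$ differ by $2\delta$, so $P_\xi$ and $P_{\xi'}$ are singular.

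Let $\Pi_k$ consist of three parts from round $k$: the draws of $\Cc\cap\Hh$, the broadcasts of the overheard agents of $\mathcal B$, and those of the overheard agents of $\mathcal B'$. For our four initial vectors, the view is equivalent to $(\Pi_k)_{k\ge1}$. Every edge between $\mathcal B$ and $\mathcal B'$ starts at an overheard agent. Hence the second part of $\Pi_k$ is a function of $\Pi_1,\dots,\Pi_{k-1}$ and of the states and draws of $\mathcal B$. The same holds for the third part and $\mathcal B'$.

Conditioning a product measure on one function of each factor gives a product measure. By induction on $k$, the draws of $\mathcal B$ and of $\mathcal B'$ are therefore independent given $\Pi_1,\dots,\Pi_{k-1}$, and each conditional law depends only on the initial states of its own side. So the conditional law of $\Pi_k$ is a product of three kernels. The first does not depend on the initial vector, the second depends on it only through $\mathcal B$, and the third only through $\mathcal B'$.

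Dominate each kernel by the average of its versions for $x$ and $x'$. For every $a\in\{x,x',\xi,\xi'\}$, the law of $(\Pi_1,\dots,\Pi_k)$ then has a density
\[
p_a(\pi)=g(a_{\mathcal B},\pi)\,g'(a_{\mathcal B'},\pi)
\]
with respect to one common measure. Thus $p_xp_{x'}=p_\xi p_{\xi'}$, and the Hellinger affinities $\int\sqrt{p_xp_{x'}}$ and $\int\sqrt{p_\xi p_{\xi'}}$ are equal for every $k$.

As $k\to\infty$, they converge to the affinities of the full laws, because densities with respect to the average of two laws form bounded martingales. Two laws are singular exactly when their affinity is zero. Since $P_\xi$ and $P_{\xi'}$ are singular, so are $P_x$ and $P_{x'}$.
\end{proof}

\begin{corollary}[One curious agent]\label{cor:one}
Let $\mathcal G$ be undirected, let Assumptions~\ref{ass:know} and~\ref{ass:conn} hold, and fix deterministic faulty signals. Let $\Cc=\{u\}$, with $u,v\in\Hh$ distinct. Suppose that $v\notin\N_u$, or that $v$ has a non-faulty neighbor outside $\N_u\cup\{u\}$. Then, under Algorithm~\ref{alg:main}, for every $x$ and every $a\in\mathbb R$ there is $x'$ with $x'_v=a$ and $P_{x'}=P_x$. Otherwise, under every protocol that achieves~\eqref{eq:goal}, different values of $x_v$ give singular laws.
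\end{corollary}

\begin{proof}
Since $\mathcal G[\Hh]$ is connected, the condition holds exactly when some hidden edge is incident to $v$. If so, a change in $x_v$ can be offset inside the block of $v$, and Theorem~\ref{th:private} applies. If not, $\{v\}$ is a block, and Theorem~\ref{th:converse} applies.
\end{proof}

\begin{remark}
For $\F=\emptyset$, this is the condition of~\cite[Theorem~2]{ramos}, which is therefore also necessary. With resilience, it matters that Theorem~\ref{th:private} concerns the whole view. Suppose that $f>|\F|$ and that $\mathcal G[\Hh\setminus\{v\}]$ is connected. By~\cite[Lemma~2]{ramos}, the method of that paper gives every other non-faulty agent both $\bar x$ and the average $\bar x'$ over $\Hh\setminus\{v\}$. These reveal $x_v^{(0)}=|\Hh|\bar x-(|\Hh|-1)\bar x'$. Privacy of each subnetwork separately, as argued in~\cite[Corollary~1]{ramos}, is thus not enough.
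\end{remark}

\begin{proposition}[Computational complexity]\label{prop:complex}
In each round of Algorithm~\ref{alg:main}, agent $v$ broadcasts one scalar and performs $\mathcal O(1+|\N_v|)$ arithmetic operations, comparisons and bit tests. Besides its in-neighbors' indices, it keeps $\mathcal O(1)$ numbers and three bits per in-neighbor between rounds.
\end{proposition}

\begin{proof}
The three bits record whether an in-neighbor is trusted, marked, or a child. A round needs a constant number of passes over the incoming signals. A relayed list is never stored in full: each entry is forwarded one round later, and only the $v$th entry, a running sum, or one pair is kept. All other variables are single numbers.
\end{proof}

\begin{remark}\label{rem:bits}
The savings do not come from packing many values into one real number. If the states are integers with a known bound $X\ge1$ on their magnitude, fix $M_e=M=2nX+1$, draw the pads from the multiples of $1/M$, and reduce sums of masked states modulo $1$. The proofs hold with this finite group in place of $\mathbb R/\mathbb Z$. An alphabet of $\mathcal O(\log(nX))$ bits then suffices, with $n$ more bits for challenges in the directed mode. Values outside it arise only from faulty signals and are broadcast as $0$.
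\end{remark}

\subsection{Limits on any protocol}\label{sub:limits}

We first show that Assumptions~\ref{ass:conn} and~\ref{ass:late} are sharp. We also explain why the broadcasts of Algorithm~\ref{alg:main} never settle, although its estimates do.

\begin{proposition}[Sharpness of the assumptions]\label{prop:sharp}
If $\mathcal G[\Hh]$ is not strongly connected, no protocol achieves~\eqref{eq:goal} for all initial states, even when all faulty signals are zero. Moreover, no protocol achieves~\eqref{eq:goal} for all initial states and all $\F$ satisfying Assumption~\ref{ass:conn} in any of the following cases:
\begin{enumerate}
\item[(a)] $\mathcal G$ is connected and undirected, and all $1$-late faults are allowed;
\item[(b)] $\mathcal G$ is the directed cycle, and all $(n-1)$-late faults are allowed;
\item[(c)] $\mathcal G$ is strongly connected, all convergent faults are allowed, and the protocol's broadcasts converge almost surely when $\F=\emptyset$.
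\end{enumerate}
\end{proposition}

\begin{proof}
If $\mathcal G[\Hh]$ has no path from $v$ to $u$ and the faulty signals are zero, the estimate of $u$ does not depend on $x_v^{(0)}$. This proves the first claim.

For the others, let $\Hh=\{u\}$ and $x_u^{(0)}=0$, and let all other agents run the protocol from the state $1$. Agent $u$ must converge to $0$. It observes the same as in the corresponding execution with $\F=\emptyset$, where it must converge to $(n-1)/n$. It remains to see that these faults are allowed. A broadcast of $u$ affects the signals that $u$ receives only one round later in (a), and only $n-1$ rounds later in (b). In (c), the faulty signals converge.
\end{proof}

Next, we show that the exponential gap between parts (i) and (ii) of Theorem~\ref{th:sound} belongs to the problem. The bound holds even if privacy is dropped and all agents know the graph.

\begin{theorem}[Directed networks need exponential communication]\label{th:lower}
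For every $n=4h$ there is a directed network with all in-degrees and out-degrees equal to $2$ and with the following property. Consider any protocol that broadcasts $b$ bits per agent and round. Suppose that, with probability at least $\frac34$, all non-faulty estimates after round $N$ differ from $\bar x$ by less than $1/n$. Suppose that this holds for all states in $\{0,1\}$, all $\F$ of size $n/2$ satisfying Assumption~\ref{ass:conn}, and all convergent faulty signals fixed in advance. Then
\[
bN+1\ge 2^{\,n/4-7}.
\]
\end{theorem}

\begin{proof}
The agents are the pairs $(i,j)$ with $i\in\mathbb Z_{2h}$ and $j\in\{0,1\}$. Both agents of layer $i$ hear both agents of layer $i-1$. For $\sigma\in\{0,1\}^{2h}$, let the non-faulty agents be $v_i=(i,\sigma_i)$. They form a directed cycle. Give them independent uniform initial bits.

\emph{Step 1: the attack.} The \emph{record} of an agent running the protocol consists of its $N$ broadcasts, followed by the parity of the integer nearest to $2h\,x_v^{(N)}$. It takes at most $2^{bN+1}$ values. The record of $v$ is a function $\Phi_v(Y,Y',\omega_v)$ of the records $Y,Y'$ of its two in-neighbors and of its own initial bit and draws $\omega_v$. This function is \emph{causal}: its first $t$ symbols depend on $Y,Y'$ only through their first $t-1$ symbols.

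There are laws $\mu_v$, one for each $v\in\V$, such that $\Phi_v(Y,Y',\omega_v)$ has law $\mu_v$ whenever its three arguments are independent and $Y,Y'$ have the laws of the two in-neighbors. Indeed, by causality, this requirement defines the laws of the first $t$ symbols from those of the first $t-1$ symbols, and the definitions are consistent by induction. These laws do not depend on $\sigma$.

Before the execution, each faulty $v$ samples an independent record from $\mu_v$. It sends the $N$ broadcasts of this record, followed by a constant. Every outcome is an admissible attack, so the success probability is at least $\frac34$ for each initial vector.

Fix $\sigma$. Let $\eta_i$ consist of $\omega_{v_i}$ and the record of the faulty agent in layer $i-1$. The $\eta_i$ are independent, and the records $Y_i$ of the agents $v_i$ satisfy equations
\begin{equation}\label{eq:cycle}
Y_i=\Psi_i(Y_{i-1},\eta_i),\qquad i\in\mathbb Z_{2h},
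\end{equation}
with causal maps $\Psi_i$. Define the kernels $A_i(y'\mid y)=\Pr[\Psi_i(y,\eta_i)=y']$. Let $A$ be the composition of $A_1,\dots,A_h$, and $A'$ that of $A_{h+1},\dots,A_{2h}$. Put $\mu=\mu_{v_0}$ and $\nu=\mu_{v_h}$.

\emph{Step 2: half a cycle carries little information.} Consider a complete binary tree of depth $h$. Label its root by $v_h$, and the children of each node by the two in-neighbors of its label. Give each leaf an independent record with the law of its label. Let each inner node labeled $v$ apply $\Phi_v$ with a fresh copy of $\omega_v$. Then every node labeled $v$ has a record with law $\mu_v$.

For fixed $\sigma_h$, the $2^h$ branches correspond to the choices of $(\sigma_0,\dots,\sigma_{h-1})$. The records that enter a branch from the side are independent and have the same laws as the faulty records. Hence the leaf record $U_\sigma$ of that branch and the root record $Z$ have joint law $\mu(y)A(z\mid y)$. Since the leaves are independent, their mutual informations with $Z$, in nats, satisfy
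\[
\sum_{\text{leaves}}I(U_\sigma;Z)\le I(\text{all leaves};Z)\le(bN+1)\ln2 .
\]
Let $\alpha_\sigma$ be the total variation distance between $\mu(y)A(z\mid y)$ and $\mu(y)\nu(z)$. By the inequalities of Pinsker and Jensen, its average over $\sigma$ is at most
\[
\varepsilon=\sqrt{(bN+1)/2^{h+1}} .
\]
The same argument bounds the average of the distance $\beta_\sigma$ between $\nu(z)A'(y\mid z)$ and $\mu(y)\nu(z)$. From now on, fix $\sigma$ with $\alpha_\sigma+\beta_\sigma\le2\varepsilon$.

\emph{Step 3: closing the cycle.} By causality, system~\eqref{eq:cycle} has exactly one solution for each value of $(\eta_i)$. So $(Y_i)=(y_i)$ if and only if $\Psi_i(y_{i-1},\eta_i)=y_i$ for all $i$. This event has probability $\prod_iA_i(y_i\mid y_{i-1})$. Summing over the other records gives
\[
\Pr[Y_0=y,\ Y_h=z]=A(z\mid y)\,A'(y\mid z).
\]
Where $\mu(y)\nu(z)>0$, put $\varphi=A(z\mid y)/\nu(z)$ and $\psi=A'(y\mid z)/\mu(y)$. All nonnegative numbers satisfy $(1-\varphi\psi)_+\le(1-\varphi)_++(1-\psi)_+$. The total variation distance between the law of $(Y_0,Y_h)$ and $\mu\otimes\nu$ is therefore
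\begin{equation}\label{eq:tv}
\sum_{y,z}\mu(y)\nu(z)\,(1-\varphi\psi)_+\le\alpha_\sigma+\beta_\sigma\le2\varepsilon .
\end{equation}

\emph{Step 4: conclusion.} On success, the last symbols of $Y_0$ and $Y_h$ both equal the parity of the sum of the non-faulty states. This parity is uniform. Thus the pair of last symbols takes each of the values $(0,0)$ and $(1,1)$ with probability at least $\frac38$. Under a product law, these two probabilities have product at most $\frac1{16}$, so one of them is at most $\frac14$. By~\eqref{eq:tv}, $2\varepsilon\ge\frac18$, which is $bN+1\ge2^{h-7}$.
\end{proof}

\begin{remark}
Theorem~\ref{th:sound}(ii), Remark~\ref{rem:bits} and Markov's inequality meet the requirement of Theorem~\ref{th:lower} with $b=\mathcal O(n)$ and $N=\mathcal O(n^22^n)$. The worst-case communication per agent is thus $2^{\Theta(n)}$ bits. There is no conflict with Theorem~\ref{th:sound}(iii), because the signals in the attack become constant only after round $N$.
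\end{remark}

\section{Illustrative Examples}\label{sec:examples}

\subsection{Example I -- one faulty agent among five}

Take the first network of~\cite{ramos}, with undirected edges $12$, $13$, $24$, $25$, $34$ and $45$. Agent $1$ is faulty and sends $0.6\cos(k)/(k+1)$. Agents $2,\dots,5$ have states $0.4$, $0.65$, $0.1$ and $0.8$. The faulty signal never equals $1$, so the network is clean after two rounds. With $M_1=10$, the masked states add up to $0.195$ modulo $1$. From the end of the first epoch on, every estimate is exactly $10\cdot0.195/4=0.4875$.

The coalition $\{3\}$ has the single block $\{2,4,5\}$, so agent $3$ learns only what the average and its own state imply. The coalition $\{4\}$ overhears all other non-faulty agents. By Theorem~\ref{th:converse}, no accurate protocol hides their states from agent $4$.

\subsection{Example II -- a directed ring with a faulty majority}

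Let the non-faulty agents form the ring $1\to2\to\dots\to10\to1$. Add $90$ faulty agents that transmit to every ring agent and hear only agent $10$. Each non-faulty agent has one non-faulty in-neighbor and $90$ faulty ones. If the faulty signals converge, Theorem~\ref{th:sound}(iii) gives the exact average of the ring. For the coalition $\F$, the edges $(i,i+1)$ with $i<10$ are hidden and form one block. Whatever the faulty agents send, they learn nothing beyond the average.

\section{Conclusions}\label{sec:conclusion}

In a fixed synchronous broadcast network with known size and indices, strong connectivity of the non-faulty agents is necessary and sufficient for their exact average against any number of convergent or late faults. One scalar per round is enough. Resilience costs no privacy: under active attack, a coalition with a non-faulty member learns only what every accurate protocol reveals to it under fixed faulty signals. The remaining trade-off concerns time. For bounded states and faulty signals fixed in advance, linearly many rounds suffice in undirected networks, whereas directed networks can require exponential communication. We leave open whether the factor $n^2$ in Theorem~\ref{th:sound}(iii) can be reduced, and which of these guarantees extend to time-varying networks.

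{\small
\begin{thebibliography}{99}
\bibitem{ramos} G.~Ramos, D.~Silvestre, A.~M.~H.~Teixeira and S.~Pequito. Average consensus with resilience and privacy guarantees without losing accuracy. arXiv:2503.19453, 2025.
\bibitem{manitara} N.~E.~Manitara and C.~N.~Hadjicostis. Privacy-preserving asymptotic average consensus. \emph{European Control Conference}, 2013.
\bibitem{gupta} N.~Gupta, J.~Katz and N.~Chopra. Information-theoretic privacy in distributed average consensus. Preprint, 2018.
\bibitem{gade} S.~Gade, J.~Liu and N.~H.~Vaidya. A private and finite-time algorithm for solving a distributed system of linear equations. arXiv:2004.04680, 2020.
\bibitem{franklin} M.~Franklin and M.~Yung. Secure hypergraphs: privacy from partial broadcast. \emph{SIAM J. Discrete Math.} 18(3), 2004.
\bibitem{chor} B.~Chor, M.~Ger\'eb-Graus and E.~Kushilevitz. Private computations over the integers. \emph{SIAM J. Comput.} 24(2), 1995.
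\bibitem{leblanc} H.~J.~LeBlanc, H.~Zhang, X.~Koutsoukos and S.~Sundaram. Resilient asymptotic consensus in robust networks. \emph{IEEE J. Sel. Areas Commun.} 31(4), 2013.
\bibitem{sundaram} S.~Sundaram and C.~N.~Hadjicostis. Distributed function calculation via linear iterative strategies in the presence of malicious agents. \emph{IEEE Trans. Autom. Control} 56(7), 2011.
\bibitem{pasqualetti} F.~Pasqualetti, A.~Bicchi and F.~Bullo. Consensus computation in unreliable networks: a system theoretic approach. \emph{IEEE Trans. Autom. Control} 57(1), 2012.
\bibitem{yuan} L.~Yuan and H.~Ishii. Resilient average consensus with adversaries via distributed detection and recovery. arXiv:2405.18752, 2024.
\bibitem{shadow} C.~N.~Hadjicostis and A.~D.~Dom\'inguez-Garc\'ia. Shadow banning in directed graphs for fault-tolerant averaging. \emph{European Control Conference}, 2025.
\bibitem{trust} C.~N.~Hadjicostis and A.~D.~Dom\'inguez-Garc\'ia. Trustworthy distributed average consensus. \emph{IEEE Conference on Decision and Control}, 2022.
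\bibitem{dayi} A.~K.~Day{\i}, O.~E.~Akg\"un, S.~Gil, M.~Yemini and A.~Nedi\'c. Fast distributed optimization over directed graphs under malicious attacks using trust. arXiv:2407.06541, 2024.
\bibitem{oliva} G.~Oliva, R.~Setola and C.~N.~Hadjicostis. Distributed finite-time average-consensus with limited computational and storage capability. \emph{IEEE Trans. Control Netw. Syst.} 4(2), 2017.
\bibitem{mo} Y.~Mo and B.~Sinopoli. Secure control against replay attacks. \emph{Allerton Conference}, 2009.
\bibitem{robinson} P.~Robinson, C.~Scheideler and A.~Setzer. Breaking the $\tilde\Omega(\sqrt n)$ barrier: fast consensus under a late adversary. arXiv:1805.00774, 2018.
\bibitem{baryossef} Z.~Bar-Yossef, T.~S.~Jayram, R.~Kumar and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.} 68(4), 2004.
\end{thebibliography}
}

\end{document}
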